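\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\Sn}{\mathbb{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\TT}{\mathbf{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\begin{frontmatter}

\title{Persistent excitation tests for uniform observability:\\
the order they need and when they are exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper aims at determining when uniform observability of a Linear Time-Varying (LTV) system can be decided by persistent excitation of its coefficients. Every bounded and uniformly continuous state matrix $A(t)$ is shown to have an order $r(A)$ such that excitation of the $k$-dimensional Gram determinants of the observability matrix ensures uniform observability, whatever the output matrix, if and only if $k\geq r(A)$. For constant $A$, this order is the largest number of distinct eigenvalues sharing a real part. We also give a family of tests that runs from the Hautus test to the Silverman--Meadows determinant. The test of order $r(A)$ is necessary and sufficient if $r(A)=1$, or if the coefficients obey quasi-analytic bounds uniformly in time. For constant $A$ with a non-real eigenvalue, and enough outputs for some constant output matrix to give observability, no continuous time-invariant excitation test is exact with fewer derivatives, or on a Denjoy--Carleman class that is not quasi-analytic.
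\end{abstract}

\end{frontmatter}

\section{Introduction}
The starting point of this paper is Lemma 2.4 in \cite{HamSam2017}, according to which persistent excitation of the observability matrix of a LTV system entails uniform observability. Hamel, Hua and Samson \cite{HHS2020} refuted it and kept two substitutes: a determinant condition valid for all state matrices, and the original condition restricted to constant state matrices with real eigenvalues. This leaves three questions. For which state matrices is the lemma true? What lies between the two substitutes? When can such a condition be necessary as well as sufficient?

The answers are stated in Section \ref{statements}, after recalls and a comparison with known criteria. The first two questions are settled, for every bounded and uniformly continuous $A(t)$, by a single integer $r(A)$ (Theorem \ref{thm_suff}, proved in Section \ref{proof_suff}). A necessary and sufficient test that does not involve the transition matrix is then obtained when $r(A)=1$, and for all systems with uniformly quasi-analytic coefficients (Theorem \ref{thm_nec}, proved in Section \ref{proof_nec}). The integer $r(A)$ is computed or bounded for several classes of state matrices in Section \ref{proof_values}. For constant $A$ and sufficiently many outputs, Section \ref{proof_limits} shows that no other excitation test does better, either in the number of derivatives or in the smoothness class (Theorem \ref{thm_limits}). Section \ref{examples} gives examples, including direction and range measurements. The proofs use compactness, and do not provide numerical lower bounds for the Gramian.

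\section{Excitation conditions for uniform observability} \label{statements}
We study, for $t\geq 0$, the system
\begin{equation} \label{system}
\dot{X}=A(t)X+B(t)U,\qquad Y=C(t)X
\end{equation}
with $X\in\rr^n$ and $Y\in\rr^m$. Throughout, $A$ is bounded and uniformly continuous, $C$ is bounded and measurable, and $\Phi(s,t)$ is the transition matrix of $A$. The input plays no role and is set to zero.

\begin{definition}[uniform observability]
System \eqref{system} is {\em uniformly observable} if, for some $\delta,\mu>0$ and all $t\geq0$,
\begin{equation} \label{gramian}
\frac{1}{\delta}\int_t^{t+\delta}\Phi^{\top}(s,t)C^{\top}(s)C(s)\Phi(s,t)\,ds\geq\mu I
\end{equation}
\end{definition}

A family of functions $f_\alpha\geq0$ is {\em persistently exciting} (p.e.) if, for some $\delta,\mu>0$,
\begin{equation} \label{pe}
\forall\alpha,\ \forall t\geq0:\quad \frac{1}{\delta}\int_t^{t+\delta}f_\alpha(s)\,ds\geq\mu
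\end{equation}
For $K\geq1$, a function is {\em $K$-regular} if it is bounded and uniformly continuous together with its first $K$ derivatives. Calling $A$ or $C$ $0$-regular adds nothing to the standing assumptions. As far as regularity allows, set
\[
\begin{array}{ll}
N_0:=C,\quad & N_{j+1}:=N_jA+\dot N_j\\
R_0:=I, & R_{j+1}:=R_jA+\dot R_j
\end{array}
\]
so that $Y^{(j)}=N_jX$ and $X^{(j)}=R_jX$. For $1\leq k\leq n$, let $\cV_k$ be the compact set of $n\times k$ matrices with orthonormal columns. For $V\in\cV_k$, put $\Pi_V:=I-VV^{\top}$ and
\[
\Delta_k(t,V):=\det\Big(V^{\top}\Big[\sum_{j=0}^{k-1}N_j^{\top}N_j+\sum_{j=1}^{k}R_j^{\top}\Pi_VR_j\Big]V\Big)
\]
We consider two scales of conditions.

$\PP_k$: The family $\det(V^{\top}M^{\top}(t)M(t)V)$, $V\in\cV_k$, is p.e. for some matrix $M$ made of rows of $N_0,\ldots,N_K$. Here either $K=0$, or $A$ is $(K-1)$-regular and $C$ is $K$-regular.

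$\TT_k$: $A$ and $C$ are $(k-1)$-regular, and the family $\Delta_k(t,V)$, $V\in\cV_k$, is p.e.

The ends of both scales are familiar. Condition $\PP_1$ is the hypothesis of Lemma 2.4 in \cite{HamSam2017}, and the excitation required in condition {\bf C2} of \cite{HHS2020}. Condition $\PP_n$ is the determinant condition of \cite{Scand2013,Morin2017}, called {\bf C1} in \cite{HHS2020}; related full-rank conditions are in \cite{Bristeau2010,Batista2017}. As for $\TT_k$, one has
\[
\Delta_1(t,v)=|C(t)v|^2+\min_{\lambda\in\rr}|A(t)v-\lambda v|^2
\]
so that $\TT_1$ is a persistent form, on real vectors, of the Hautus test \cite{Hautus1969}. The function $\Delta_n$ is the Gram determinant of the Silverman--Meadows matrix \cite{Silverman1967}.

The closest exact criteria are those of Berkane \cite{Berkane2026}, which sharpen sufficient conditions in \cite{HamSam2017,Wang2022}. For constant $A$ with real spectrum, he proves that uniform observability amounts to excitation of $C$ on each eigenspace. He also gives an exact reduction for cascades of two constant systems with a time-varying coupling. Theorems \ref{thm_suff} and \ref{thm_nec} below assume no spectral or cascade structure.

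We now define the integer that separates the valid conditions from the invalid ones. Let $\Omega$ be the set of {\em limit functions} of $A$, i.e. of the locally uniform limits $\bar A$ on $\rr$ of sequences $A(t_p+\cdot)$ with $t_p\to+\infty$. It is compact by the Arzel\`a--Ascoli theorem. A continuous flow on $\Omega\times\Sn^{n-1}$ is given by
\begin{equation} \label{flow}
(\bar A,\xi)\mapsto\big(\bar A(\tau+\cdot),\,x(\tau)/|x(\tau)|\big),\qquad\tau\in\rr
\end{equation}
where $x$ solves the {\em limit equation} $\dot x=\bar A(t)x$ with $x(0)=\xi$. A {\em minimal set} is a nonempty compact invariant set containing no smaller one. Every nonempty compact invariant set contains a minimal set, and a minimal set is the $\omega$-limit set of each of its points.

\begin{definition}[excitation order]
A nonzero solution $x$ of a limit equation is a {\em recurrent mode} if $(\bar A,x(0)/|x(0)|)$ lies in a minimal set of \eqref{flow}. Its {\em rank} is the dimension of the subspace spanned by its values. The {\em excitation order} $r(A)\in\{1,\ldots,n\}$ is the largest rank of a recurrent mode.
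\end{definition}

Forward orbits are dense in a minimal set. Hence all the modes of one minimal set span the same subspace, and each of them already spans it on $[0,+\infty)$. Note that $r(A)$ does not depend on the output.

\begin{theorem} \label{thm_suff}
{\bf (exact order of the sufficient conditions)}\\
Let $1\leq k\leq n$.\\
(i) If $k\geq r(A)$, each of $\PP_k$ and $\TT_k$ implies uniform observability.\\
(ii) If $k<r(A)$, there is a $1$-regular $C$ that satisfies $\PP_k$ although \eqref{system} is not uniformly observable. If $A$ is $(k-1)$-regular, this $C$ can be chosen to be a single $k$-regular row that satisfies $\TT_k$ too.
\end{theorem}

In particular, Lemma 2.4 in \cite{HamSam2017} holds for all outputs if and only if $r(A)=1$.

To discuss necessity, let $\gamma=(\gamma_j)_{j\geq0}$ be a nondecreasing and logarithmically convex sequence with $\gamma_0=1$. The class $\cC(\gamma)$ consists of the smooth functions $f$ such that, for some $a,b>0$,
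\begin{equation} \label{class}
\forall t,\ \forall j\geq0:\quad |f^{(j)}(t)|\leq a\,b^j\,j!\,\gamma_j
\end{equation}
It is {\em quasi-analytic} if $\sum_j\gamma_j/((j+1)\gamma_{j+1})=+\infty$. We use the Denjoy--Carleman theorem \cite[Section 1.3]{Hormander} in the following form. In the quasi-analytic case, a function that obeys \eqref{class} on an interval, and vanishes on a subinterval, vanishes on the whole interval. Otherwise, $\cC(\gamma)$ contains nonzero functions supported in any given open interval. The smallest class, $\gamma_j\equiv1$, is quasi-analytic. It contains the functions that are bounded and holomorphic in a strip around $\rr$, such as finite sums of sinusoids and bounded band-limited signals.

\begin{theorem} \label{thm_nec}
{\bf (necessary conditions)}\\
Uniform observability implies $\TT_1$. If $A$ and $C$ belong to a quasi-analytic class $\cC(\gamma)$, it implies $\TT_k$ for all $1\leq k\leq n$.
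\end{theorem}

The two theorems combine as follows.

\begin{corollary} \label{cor_exact}
{\bf (exact tests)}\\
Condition $\TT_1$ is equivalent to uniform observability for every bounded measurable $C$ if and only if $r(A)=1$. If $A$ and $C$ belong to a quasi-analytic class, uniform observability is equivalent to $\TT_k$ for each $k$ with $r(A)\leq k\leq n$.
\end{corollary}

In the quasi-analytic case one may thus always use $\TT_n$, and any upper bound on $r(A)$ lowers both the size of the determinants and the number of derivatives. We have no algorithm that computes $r(A)$ in general, but the next proposition covers several common cases.

\begin{proposition} \label{prop_values}
{\bf (values of the excitation order)}\\
(i) If $A$ is constant, $r(A)$ is the largest number of distinct eigenvalues of $A$ with the same real part.\\
(ii) Let $A=\dot GG^{-1}+GA_0G^{-1}$, with $G(t)$ and $G^{-1}(t)$ bounded and $A_0$ constant with real spectrum. Then $r(A)$ is at most the largest dimension of ${\rm span}\{G(t)v:t\geq0\}$ over the real eigenvectors $v$ of $A_0$.\\
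(iii) Let $A=(A_{ij})$ be strictly block upper triangular. Assume that for each $i$, uniformly in $t$,
\[
\lim_{\tau\to+\infty}\ \min_{|\xi|=1}\Big|\int_t^{t+\tau}A_{i,i+1}(s)\xi\,ds\Big|=+\infty
\]
Then $r(A)=1$.\\
(iv) One has $r(A)=n$ on an open and dense set of bounded uniformly continuous functions, for the supremum norm.
\end{proposition}

For example, a chain of integrators in $\rr^3$ written in a rotating frame falls under (ii), with $G$ block diagonal and orthogonal. Its order is at most $3$, whatever the length of the chain and the bounded uniformly continuous angular velocity.

It remains to see whether some other test could avoid the restrictions in Corollary \ref{cor_exact}.

\begin{definition}[excitation test] \label{def_test}
Fix a constant $A$ and the number $m$ of outputs. An {\em excitation test with $K$ derivatives} is a continuous function $F\geq0$ on $\mathcal{P}\times(\rr^{m\times n})^{K+1}$, with $\mathcal{P}$ a compact metric space. An output matrix {\em passes} the test if the family $F(\alpha,C(t),\ldots,C^{(K)}(t))$, $\alpha\in\mathcal{P}$, is p.e. The test is {\em exact} on a class if the members of the class that pass it are those for which \eqref{system} is uniformly observable.
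\end{definition}

The function $F$ may depend on $A$ in any way, but time enters only through $C$. Condition $\TT_k$ is such a test, with $k-1$ derivatives.

\begin{theorem} \label{thm_limits}
{\bf (existence of an exact test)}\\
Let $A$ be constant, and let $m$ be at least the largest geometric multiplicity of its eigenvalues. An excitation test with $K$ derivatives that is exact on $\cC(\gamma)$ exists if and only if either $r(A)=1$, or $\cC(\gamma)$ is quasi-analytic and $K\geq r(A)-1$.
\end{theorem}

{\bf Important remark}: It is suggested in \cite{HHS2020} that $\PP_1$ entails uniform observability generically. Let us read this as a property of $A$ that should hold for all outputs. It then fails on the open set of constant matrices with a non-real eigenvalue, of which the rotation used in \cite{HHS2020} is the simplest instance. It becomes true for constant matrices once $\PP_1$ is replaced by $\PP_2$. Indeed, three distinct eigenvalues with the same real part force a nontrivial relation $\lambda_a+\lambda_b=\lambda_c+\lambda_d$, and such relations define a proper algebraic set of matrices. Outside this set $r(A)\leq2$, in every dimension. For a generic time-varying $A$, on the other hand, Proposition \ref{prop_values}(iv) shows that the order $n$ of {\bf C1} cannot be lowered at all.

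\section{Proof of Theorem \ref{thm_suff}} \label{proof_suff}
A nonzero solution $x$ of a limit equation $\dot x=\bar Ax$ is called {\em hidden} if there is a sequence $t_p\to+\infty$ such that $A(t_p+\cdot)\to\bar A$ and
\begin{equation} \label{hidden}
\forall\delta>0:\quad\lim_{p\to+\infty}\int_0^\delta|C(t_p+s)x(s)|^2ds=0
\end{equation}
The use of limit systems in the next lemma goes back to Artstein \cite{Artstein1982}, and the reduction to minimal sets of coefficients to Johnson and Nerurkar \cite{Johnson1998}. We apply the latter idea to the flow of directions \eqref{flow}.

\begin{lemma} \label{lem_hidden}
If there is a hidden solution, \eqref{system} is not uniformly observable. If \eqref{system} is not uniformly observable, there is a hidden recurrent mode.
\end{lemma}
{\bf Proof}\\
If $x$ is hidden, $\Phi(t_p+s,t_p)x(0)$ tends to $x(s)$ uniformly on $[0,\delta]$, and \eqref{hidden} contradicts \eqref{gramian}.

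For the second claim, put $Q:=C^{\top}C$, extended by zero to $t<0$. Let $\hat\Omega$ be the set of limits $(\bar A,\bar Q)$ of sequences $(A,Q)(t_p+\cdot)$ with $t_p\to+\infty$, the second component converging in the weak-$*$ topology of $L^\infty(\rr)$. This set is compact and metrizable. Shifting $\bar Q$ along with $\bar A$ extends \eqref{flow} to a continuous flow on $\hat\Omega\times\Sn^{n-1}$. The functions
\[
J_\delta(\bar A,\bar Q,\xi):=\int_0^\delta x^{\top}(s)\bar Q(s)x(s)\,ds
\]
are continuous, because $x$ depends continuously on $(\bar A,\xi)$ for uniform convergence on $[0,\delta]$. The set $\mathcal{Z}$ on which all the $J_\delta$ vanish is therefore closed. It is also forward invariant.

Let $a:=\sup_t\|A(t)\|$. Since \eqref{gramian} fails for $\delta=2p$, some solution has norm one at the start of an interval of length $2p$, and output energy at most $e^{-2ap}/p$ on it. At the midpoint $t_p\geq p$ its norm is at least $e^{-ap}$. Hence there are unit vectors $\xi_p$ such that
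\[
\int_{t_p}^{t_p+p}|C(s)\Phi(s,t_p)\xi_p|^2ds\leq1/p
\]
A convergent subsequence of $((A,Q)(t_p+\cdot),\xi_p)$ yields a point of $\mathcal{Z}$. Its $\omega$-limit set lies in $\mathcal{Z}$ and contains a minimal set $\hat\Gamma$. Forgetting $\bar Q$ is a continuous map that commutes with the flows, so it sends $\hat\Gamma$ onto a minimal set of \eqref{flow}. Any point of $\hat\Gamma$ thus defines a recurrent mode $x$. Along a sequence that defines the corresponding pair $(\bar A,\bar Q)$, the integral in \eqref{hidden} tends to $J_\delta=0$. \hfill$\square$

\begin{lemma} \label{lem_det}
Let a hidden solution take its values in the range of $V\in\cV_k$. Then, under the regularity required in $\PP_k$ and $\TT_k$ respectively, neither $\det(V^{\top}M^{\top}MV)$ nor $\Delta_k(\cdot,V)$ is p.e.
\end{lemma}
{\bf Proof}\\
Let $x$ and $t_p$ be as in \eqref{hidden}, and let $N_0,\ldots,N_K$ be the matrices involved, with $K=k-1$ in the case of $\Delta_k$. We claim that $N_j(t_p+\cdot)x\to0$ in $L^2(0,\delta)$ for all $j\leq K$ and $\delta>0$. For $K=0$ this is \eqref{hidden}. For $K\geq1$, pass to a subsequence along which the shifts of $A$ and $C$ converge locally uniformly, together with the derivatives assumed to exist. Marking limits with a bar, we have $\bar Cx=0$ on $[0,+\infty)$. Differentiation gives $\bar N_jx=0$ there, which proves the claim. Likewise, in the case of $\Delta_k$, $\Pi_VR_j(t_p+\cdot)x$ tends to $\Pi_Vx^{(j)}=0$ for $j\leq k$.

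Write $x=Vz$. Each of the two determinants has the form $\det(L^{\top}L)$, where $L$ is bounded, has $k$ columns, and satisfies $L(t_p+\cdot)z\to0$ in $L^2(0,\delta)$. Now
\[
\det(L^{\top}L)\leq\|L\|^{2k-2}\,|Lz|^2/|z|^2
\]
and $|z|$ is bounded away from zero on $[0,\delta]$. The integral of the determinant over $[t_p,t_p+\delta]$ therefore tends to zero, for every $\delta$. \hfill$\square$

Statement (i) follows. If \eqref{system} is not uniformly observable, Lemma \ref{lem_hidden} gives a hidden mode of rank at most $r(A)\leq k$, and Lemma \ref{lem_det} rules out $\PP_k$ and $\TT_k$.

We prove (ii) in three steps. Let $\Gamma$ be a minimal set whose modes have rank larger than $k$.

{\em Step 1: these modes stay away from all $k$-dimensional subspaces.} For $q\in\Gamma$, let $y_q:=x/|x|$ be the direction of the corresponding mode. It leaves the range of any $V\in\cV_k$ at some positive time. The open sets on which $\int_0^\delta|\Pi_Vy_q|^2ds>0$ increase with $\delta$ and cover the compact set $\Gamma\times\cV_k$. Using also the invariance of $\Gamma$, we obtain $\delta,\eta>0$ such that
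\begin{equation} \label{spread}
\int_t^{t+\delta}|\Pi_Vy_q(s)|^2ds\geq\eta
\end{equation}
for all $t\in\rr$, $q\in\Gamma$ and $V\in\cV_k$.

{\em Step 2: a matrix output.} Fix $q=(\bar A,\xi)\in\Gamma$. For each integer $p\geq\max(3,\delta)$, choose $t_p$ so that the direction $y_p$ of $\Phi(\cdot,t_p)\xi$ satisfies
\[
|y_p(t_p+s)-y_q(s)|\leq\eta/(4\delta),\qquad 0\leq s\leq p
\]
Since $\bar A\in\Omega$, this is possible with $t_p$ as large as desired. We may thus assume that each interval $I_p:=[t_p,t_p+p]$ is preceded by a gap of length at least $\delta$. By \eqref{spread}, the integral of $|\Pi_Vy_p|^2$ over a subinterval of $I_p$ of length $\delta$ is at least $\eta/2$.

Take smooth functions $0\leq\chi_p\leq1$ that are supported in $I_p$, equal one on $[t_p+1,t_p+p-1]$, and have derivatives bounded independently of $p$. Define
\[
\Theta(t):=I-\sum_p\chi_p(t)\,y_p(t)y_p^{\top}(t)
\]
This adapts the projector of the counterexample in \cite{HHS2020}. On the gaps, $\det(V^{\top}\Theta^2V)=1$. On $I_p$,
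\[
\det(V^{\top}\Theta^2V)=1-(2\chi_p-\chi_p^2)|V^{\top}y_p|^2\geq|\Pi_Vy_p|^2
\]
Every interval of length $2\delta$ contains an interval of length $\delta$ that lies in one gap or in one $I_p$. Hence, for all $t\geq0$ and $V\in\cV_k$,
\begin{equation} \label{theta}
\int_t^{t+2\delta}\det(V^{\top}\Theta^2V)\,ds\geq\min(\delta,\eta/2)
\end{equation}
So $C=\Theta$ satisfies $\PP_k$. Since $\Theta y_p=0$ on an interval of length $p-2$, the Gramian is singular on arbitrarily long intervals. The equation $\dot y_p=Ay_p-(y_p^{\top}Ay_p)y_p$ shows that $\Theta$ is $1$-regular, and that it is $k$-regular when $A$ is $(k-1)$-regular.

{\em Step 3: a single output.} Let $A$ be $(k-1)$-regular, and let $\rho(\theta)$ be the row $(\cos\theta,\cos2\theta,\ldots,\cos n\theta)$. For an $n\times k$ matrix $S$, denote by $w(\theta,S)$ the Wronskian of the $k$ entries of $\rho(\theta)S$. If $S\in\cV_k$, these entries are linearly independent analytic functions, so $w(\cdot,S)\not\equiv0$. Any $S$ factors as $VS_0$ with $V\in\cV_k$, and then $w(\theta,S)=w(\theta,V)\det S_0$. By compactness of $\cV_k$, there is $c>0$ such that, for all $S$,
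\begin{equation} \label{wronskian}
\frac{1}{2\pi}\int_0^{2\pi}w(\theta,S)^2d\theta\geq c\det(S^{\top}S)
\end{equation}
Take $C(t):=\rho(\nu t)\Theta(t)$ with $\nu$ large. The Gramian is still singular on arbitrarily long intervals. By induction on $j\leq k-1$,
\[
N_j(t)=\sum_{l=0}^j\nu^l\rho^{(l)}(\nu t)\Theta_{lj}(t)
\]
where the $\Theta_{lj}$ are bounded and independent of $\nu$, and $\Theta_{jj}=\Theta$. If $M$ has rows $N_0,\ldots,N_{k-1}$, then, uniformly in $t$ and $V$,
\[
\nu^{-k(k-1)/2}\det(M(t)V)=w(\nu t,\Theta(t)V)+O(1/\nu)
\]
Cut $[t,t+2\delta]$ into periods of length $2\pi/\nu$ and a shorter remainder. On each period $\Theta$ varies by $O(1/\nu)$, so \eqref{theta} and \eqref{wronskian} give
\[
\nu^{-k(k-1)}\!\int_t^{t+2\delta}\!\det(MV)^2ds\geq c\min(\delta,\tfrac{\eta}{2})-O(\tfrac{1}{\nu})
\]
Thus $\PP_k$ holds when $\nu$ is large. So does $\TT_k$, because $\Delta_k(t,V)\geq\det(M(t)V)^2$. \hfill$\square$

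\section{Proof of Theorem \ref{thm_nec}} \label{proof_nec}
Assume that the family $\Delta_k(\cdot,V)$ is not p.e. By Lemma \ref{lem_hidden}, it suffices to find a hidden solution. Negate \eqref{pe} with $\delta=2p$, and keep the second half of the interval. This gives $t_p\geq p$ and $V_p\in\cV_k$ such that $\int_{t_p}^{t_p+p}\Delta_k(s,V_p)ds\to0$. Along a subsequence, $V_p\to V$ and $A(t_p+\cdot)\to\bar A$. Since $\Delta_k$ is Lipschitz in $V$, uniformly in time,
\begin{equation} \label{fail}
\forall\delta>0:\quad\int_0^\delta\Delta_k(t_p+s,V)\,ds\to0
\end{equation}
If $k=1$, write $V=v$. Then \eqref{fail} shows that $\bar A(s)v=\lambda(s)v$ for $s\geq0$, and that $C(t_p+\cdot)v\to0$ in $L^2(0,\delta)$. The solution issued from $v$ equals $\exp(\int_0^s\lambda)\,v$ for $s\geq0$, and is hidden.

Now let $A$ and $C$ belong to a quasi-analytic class. Along a further subsequence, their shifts converge with all derivatives to $\bar A$ and $\bar C$, which obey \eqref{class} on $\rr$ with common constants $a,b$. We adapt the rank argument of \cite{Silverman1967}. For $0\leq j\leq k$, let $L_j(s)$ be obtained by stacking
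\[
\Pi_V\bar R_0,\ldots,\Pi_V\bar R_j,\ \bar N_0,\ldots,\bar N_{j-1}
\]
The kernels of these matrices decrease with $j$. The kernel of $L_0=\Pi_V$ has dimension $k$. By \eqref{fail}, the kernel of $L_k(s)$ is nonzero for every $s\geq0$.

Choose $s_0>0$ at which the sum of the ranks of the $L_j$ is maximal. Rank is lower semicontinuous, so all these ranks are constant on an open interval $I_0\subset(0,+\infty)$ around $s_0$. There are $k+1$ kernels, with dimensions in $\{1,\ldots,k\}$. Hence, for some $j<k$,
\[
\forall s\in I_0:\quad\ker L_j(s)=\ker L_{j+1}(s)\neq\{0\}
\]
The rows of $\dot L_j+L_j\bar A$ are rows of $L_{j+1}$, and so vanish on $\ker L_j$. Therefore $\dot L_j+L_j\bar A=\Lambda L_j$ on $I_0$, with $\Lambda:=(\dot L_j+L_j\bar A)L_j^{+}$. The pseudo-inverse $L_j^{+}$ is continuous because the rank is constant. Let $x$ be a nonzero solution of $\dot x=\bar Ax$ with $L_j(s_0)x(s_0)=0$. Then
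\[
\frac{d}{ds}(L_jx)=\Lambda\,(L_jx)
\]
so $L_jx=0$ on $I_0$. It follows that $L_{j+1}x=0$, and in particular that $\bar Cx=0$, on $I_0$.

To extend this identity, put $c:=\max(a,b)$. Logarithmic convexity gives $\gamma_l\gamma_{j-l}\leq\gamma_j$. We claim that $|x^{(j)}|\leq c^jj!\gamma_j|x|$ at every instant. This is true for $j=0$, and Leibniz' formula gives the induction step:
\begin{align*}
|x^{(j+1)}|&\leq\sum_{l=0}^j\binom{j}{l}ab^l\,l!\,\gamma_l\;c^{j-l}(j-l)!\,\gamma_{j-l}|x|\\
&\leq c^{j+1}(j+1)!\,\gamma_{j+1}|x|
\end{align*}
The same computation yields $|(\bar Cx)^{(j)}|\leq a(2c)^jj!\gamma_j|x|$. So $\bar Cx$ obeys a bound of the form \eqref{class} on every compact interval. By quasi-analyticity it vanishes on $\rr$, and $x$ is hidden. \hfill$\square$

\section{Proof of Proposition \ref{prop_values}} \label{proof_values}
{\em Upper bounds in (i) and (ii).} We treat both at once by letting $A=\dot GG^{-1}+GA_0G^{-1}$ with any constant $A_0$; in (i), $G=I$. The function $G$ is Lipschitz, since $\dot G=AG-GA_0$. A mode of a minimal set $\Gamma$ thus has the form $x(t)=\bar G(t)e^{A_0t}\xi$, with $\bar G$ a limit function of $G$.

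Write $e^{A_0t}\xi=\sum_\lambda e^{\lambda t}p_\lambda(t)$, with distinct $\lambda$ and nonzero vector polynomials $p_\lambda$. The leading coefficient $v_\lambda$ of $p_\lambda$ is an eigenvector for $\lambda$. Let $\sigma$ be the largest real part that occurs, and let $h$ be the largest degree of the $p_\lambda$ with ${\rm Re}\,\lambda=\sigma$. As $t\to+\infty$, $t^{-h}e^{-\sigma t}e^{A_0t}\xi=z(t)+o(1)$ with
\begin{equation} \label{trig}
z(t)=\sum_\lambda e^{(\lambda-\sigma)t}v_\lambda
\end{equation}
where the sum is over the $\lambda$ of real part $\sigma$ with $\deg p_\lambda=h$. These $v_\lambda$ are independent, so $|z|$ is bounded away from zero. By almost periodicity, there is $s_p\to+\infty$ with $z(s_p+\cdot)\to z$. We may assume that $\bar A(s_p+\cdot)$ converges, and that $\bar G(s_p+\cdot)\to\tilde G$. The direction of $x(s_p+\cdot)$ then tends to that of $\tilde Gz$. Since $\Gamma$ is closed, $\tilde Gz$ is a mode of $\Gamma$, and it spans the same subspace as $x$.

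In case (i), this subspace lies in the span of the $v_\lambda$ in \eqref{trig}. In case (ii), $z$ is a constant real eigenvector, and the values of $\tilde G$ are limits of values of $G$. Both bounds follow.

{\em Lower bound in (i).} Let $\kappa$ be the number of distinct eigenvalues with a given real part $\sigma$. Choose one eigenvector $v_\lambda$ for each of them, with $v_{\bar\lambda}=\overline{v_\lambda}$, and consider the solution issued from $\sum v_\lambda$. Every limit point of its direction is proportional to a vector $\sum\zeta_\lambda v_\lambda$ with all $|\zeta_\lambda|=1$. The solution issued from such a vector has rank $\kappa$, because distinct exponentials are independent. The $\omega$-limit set contains a minimal set, so $r(A)\geq\kappa$.

{\em Proof of (iii).} We first note the following fact.

{\bf (R)} If a block of components of a recurrent mode $x$ is constant and nonzero, then $|x(t)|$ does not tend to infinity as $t\to+\infty$.

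Otherwise this block of $x/|x|$ would tend to zero. It would then vanish on the $\omega$-limit set, which contains the initial point.

Now let $x_j$ be the last block of a recurrent mode that is not identically zero. It is constant, by triangularity. If $j>1$, then $\dot x_{j-1}=\bar A_{j-1,j}x_j$. The assumption passes to limit functions, so $|x_{j-1}(t)|\to+\infty$, contrary to {\bf (R)}. Hence $j=1$, and $x$ is constant.

{\em Proof of (iv).} Let $\mathcal{O}$ be the set of $A$ for which no nonzero solution of a limit equation stays in a hyperplane through the origin. Clearly $r(A)=n$ on $\mathcal{O}$.

Let $A_p\to A$ uniformly, with $A_p\notin\mathcal{O}$. Each $A_p$ has a limit function $\bar A_p$ with a solution $x_p$ such that $w_p^{\top}x_p\equiv0$ and $|w_p|=|x_p(0)|=1$. Moreover, $\bar A_p$ is within $\sup_t\|A_p-A\|$ of a limit function of $A$. Extracting convergent subsequences shows that $A\notin\mathcal{O}$. So $\mathcal{O}$ is open.

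For density, fix $A$ and $\varepsilon>0$. Let $S$ be a continuous $1$-periodic matrix function whose values include $0$ and all the elementary matrices $e_ie_j^{\top}$. Suppose that $A(t)+\varepsilon S(\nu t)$ is not in $\mathcal{O}$. Then there are $\bar A\in\Omega$, a phase $\theta$, a unit vector $w$, and a solution $x$ of the perturbed limit equation with $|x(0)|=1$, such that
\[
w^{\top}\dot x(t)=w^{\top}\big(\bar A(t)+\varepsilon S(\nu t+\theta)\big)x(t)\equiv0
\]
On $[0,1/\nu]$, the variations of $\bar A$ and $x$ are $o(1)$ as $\nu\to+\infty$, uniformly in all these choices. Subtracting the identities at instants where $S=e_ie_j^{\top}$ and $S=0$ gives $\varepsilon w_ix_j(0)=o(1)$ for all $i,j$. Since $\max_{i,j}|w_ix_j(0)|\geq1/n$, this is impossible for large $\nu$. \hfill$\square$

\section{Proof of Theorem \ref{thm_limits}} \label{proof_limits}
Put $r:=r(A)$. In the two cases listed in the theorem, $\TT_r$ is an exact test by Corollary \ref{cor_exact}. Two cases remain to be excluded.

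{\em Case 1: $K\leq r-2$.} We construct an unobservable analytic output that keeps returning, up to order $K$, close to an observable constant one.

By Proposition \ref{prop_values}(i), there is a real invariant subspace $E$ of dimension $r$ on which $A$ has distinct eigenvalues, all with the same real part $\sigma$. Consider the $m\times n$ matrices whose last $m-1$ rows vanish on $E$. Each complex eigenspace of $A$ has dimension at most $m$, and meets the complexification of $E$ in dimension at most one. Some complex matrix of this form is therefore injective on that eigenspace. A suitable minor is then a nonzero polynomial in the entries, so almost every real matrix of this form is injective on it too. There are finitely many eigenspaces, and the Hautus test provides a real $C_0$ of this form with $(A,C_0)$ observable.

On $E$, the equations $C_0(A-\sigma I)^j\xi=0$, $0\leq j\leq K$, amount to $K+1<r$ scalar conditions. Let $\xi\in E$ be a nonzero solution, and set
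\[
z(t):=e^{(A-\sigma I)t}\xi,\qquad C(t):=C_0\Big(I-\frac{z(t)z^{\top}(t)}{z^{\top}(t)z(t)}\Big)
\]
The function $z$ is a finite sum of sinusoids, and $|z|$ is bounded away from zero on $\rr$. So $C$ is bounded and holomorphic in a strip, and belongs to $\cC(\gamma)$. Since $C(t)e^{At}\xi\equiv0$, it does not give uniform observability.

The tuple $(C,\dot C,\ldots,C^{(K)})(t)$ is a continuous function of $z(t)$. It equals $(C_0,0,\ldots,0)$ at $t=0$, because $C_0z(t)=O(t^{K+1})$. If $F$ is an exact test, the constant output $C_0$ passes it. Hence $F(\alpha,C_0,0,\ldots,0)\geq\mu$ for some $\mu>0$ and all $\alpha$. By continuity of $F$ and compactness of $\mathcal{P}$, there is $\varepsilon>0$ such that, for all $\alpha$,
\[
|z(t)-\xi|\leq\varepsilon\ \Rightarrow\ F(\alpha,C(t),\ldots,C^{(K)}(t))\geq\mu/2
\]
As $z$ is almost periodic and Lipschitz, every sufficiently long interval contains a subinterval of fixed length on which $|z-\xi|\leq\varepsilon$. So $C$ passes the test, which is a contradiction.

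{\em Case 2: $r\geq2$ and $\cC(\gamma)$ is not quasi-analytic.} We construct two outputs made of the same pulses, only one of which gives uniform observability. Each has a single row, and is completed with $m-1$ zero rows.

The matrix $A$ has an eigenvalue $\sigma+i\omega$ with $\omega>0$. Let $\xi\neq0$ be the real part of an associated eigenvector, and put $z(t):=e^{(A-\sigma I)t}\xi$ and $\ell:=2\pi/\omega$. Then $z(t+\ell/2)=-z(t)$, whereas $z(\ell/4)$ is not parallel to $\xi$. Take a nonzero $\chi\in\cC(\gamma)$ supported in $(0,\ell/4)$, a number $\nu>2\|A\|$, and the row
\[
\beta(t):=\chi(t)\,(e^{\nu t},e^{2\nu t},\ldots,e^{n\nu t})\big(|z|^2I-zz^{\top}\big)(t)
\]
It belongs to $\cC(\gamma)$, by Leibniz' formula. We claim that
\begin{equation} \label{pulse}
\beta(t)e^{At}\zeta\equiv0\iff\zeta\in\rr\xi
\end{equation}
The implication from right to left is clear. Conversely, let $h_1,\ldots,h_n$ be the entries of $(|z|^2I-zz^{\top})e^{At}\zeta$. The analytic function $\sum_le^{l\nu t}h_l(t)$ vanishes on an interval, hence everywhere. Each $h_l$ is an exponential polynomial whose exponents have real parts in $[-\|A\|,\|A\|]$. Different terms of the sum thus share no exponent, and every $h_l$ is zero. At $t=0$ this gives $\zeta\in\rr\xi$.

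For $\tau\in\{\ell/4,\ell/2\}$, let $C_\tau$ be the $\ell$-periodic function equal to $\beta(t)+\beta(t-\tau)$ on $[0,\ell]$. The two pulses have disjoint supports. By \eqref{pulse}, a solution $X$ has zero output on $[0,\ell]$ if and only if $X(0)$ and $X(\tau)$ both lie in $\rr\xi$. For $\tau=\ell/4$ this forces $X=0$, and periodicity gives uniform observability. For $\tau=\ell/2$, the solution $e^{At}\xi$ has zero output at all times.

For any test $F$ and any $\alpha$, the integral of $F(\alpha,C_\tau,\ldots,C_\tau^{(K)})$ over a period is the same for the two values of $\tau$. An $\ell$-periodic family is p.e. exactly when these integrals have a positive lower bound. The two outputs therefore both pass or both fail, and $F$ is not exact. \hfill$\square$

\section{Examples} \label{examples}
{\bf A generic constant state matrix.} Let $A$ have simple eigenvalues, with $r(A)\leq2$, and let $C$ be a single row in a quasi-analytic class. By \eqref{trig}, every recurrent mode lies on a real eigenline or in the invariant plane of a conjugate pair. If the range of $V$ is invariant, then $\Pi_VR_jV=0$. Lemmas \ref{lem_hidden} and \ref{lem_det} and Theorem \ref{thm_nec} thus reduce uniform observability to one scalar condition per eigenvector $\varphi$. With $g(t):=C(t)\varphi$, it holds if and only if $g^2$ is p.e. for each real eigenvalue, and
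\[
\big({\rm Im}(\bar g\dot g)+\omega|g|^2\big)^2
\]
is p.e. for each eigenvalue $\sigma+i\omega$ with $\omega>0$. Here the bar denotes conjugation, and the last expression is a positive constant times $\Delta_2$ on the plane spanned by ${\rm Re}\,\varphi$ and ${\rm Im}\,\varphi$. In words, the phase of the sensor must not lock onto the frequency $-\omega$.

{\bf Direction measurements.} Let $A$ be constant, let $H\in\rr^{d\times n}$ be such that $(A,H)$ is observable, and let $C(t)=(I-y(t)y^{\top}(t))H$ for a measurable unit vector $y(t)\in\rr^d$. Suppose that $r(A)\leq k<d$, and that the squared distances from $y(t)$ to the $k$-dimensional subspaces of $\rr^d$ form a p.e. family. Then the system is uniformly observable.

Indeed, let $x$ be a hidden recurrent mode. The function $Hx$ takes its values in a $k$-dimensional subspace $E$, so that
\[
|C(t_p+s)x(s)|\geq|Hx(s)|\;{\rm dist}(y(t_p+s),E)
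\]
It is also analytic and, by observability, nonzero almost everywhere. Then \eqref{hidden} forces the distance to tend to zero in measure on $[0,\delta]$, hence in $L^2(0,\delta)$, for every $\delta$. This contradicts the assumption.

For $k=1$ we recover the direction condition of \cite{HamSam2017} for real spectra. For $d=3$ and $k=2$ we obtain a condition valid for almost every $A$, oscillatory modes included: it suffices that $\frac{1}{\delta}\int_t^{t+\delta}yy^{\top}ds\geq\mu I$ for some $\delta,\mu>0$ and all $t\geq0$.

{\bf Range measurements with biased velocity.} The system studied in Section 3 of \cite{HHS2020} has a state in $\rr^d\times\rr^d\times\rr\times\rr\times\rr$. Without its input, it reads
\[
\begin{array}{l}
\dot x_1=x_2,\qquad\dot x_2=0,\qquad\dot x_3=u^{\top}x_1-z_0^{\top}x_2+x_4\\
\dot x_4=u^{\top}x_2+x_5,\qquad\dot x_5=0,\qquad Y=(x_3,\,Dx_1)
\end{array}
\]
Here $u(t)$ is the measured velocity, and the constant vector $z_0$ and matrix $D$ are determined by the source points. Assume only that $u$ is bounded and uniformly continuous. Then the system is uniformly observable if and only if the family
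\begin{equation} \label{range}
|Dv|^2+(u^{\top}(t)v+c)^2,\qquad|v|^2+c^2=1
\end{equation}
is p.e. An exact condition for such lifted range systems is already given in \cite{Berkane2026}, by means of output derivatives. We include the example because the argument below needs neither a derivative of $u$ nor a bound on the position.

The function \eqref{range} is $\Delta_1$ at the vector $(v,0,0,c,0)$, so necessity follows from Theorem \ref{thm_nec}. Conversely, {\bf (R)} shows that a recurrent mode has $x_2=0$, since $x_1$ would otherwise grow linearly. It then shows that $x_5=0$, since $x_4$ would otherwise grow linearly. If the mode is hidden, we also have $x_3=0$ on $[0,+\infty)$. The mode is thus a constant multiple of a unit vector $(v,0,0,c,0)$, and Lemmas \ref{lem_hidden} and \ref{lem_det} give sufficiency.

\end{document}
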